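# Exact Worst-Case Exponents of the Smoothing Proximal Gradient Algorithm with Extrapolation for the Relaxation of the $\ell_0$ Regularization Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study how fast the smoothing proximal gradient algorithm with extrapolation (SPGE) of Zhang, Yang, Li and Zhang reduces its proximal residual. For a smoothing exponent $\sigma\in(0,1)$, they bound the smallest squared residual in $K$ iterations by $O(K^{-(1-\sigma)})$. We find the best possible exponent for every $\sigma$ in three settings. If the constant may depend only on the parameters and the initial objective gap, the exponent is $\max\{1-\sigma,1/(1+2\sigma)\}$. On a fixed level bounded problem satisfying the usual condition on the cap, it is $1$, $2-2\sigma$ and $2/(1+3\sigma)$ on $(0,\frac12]$, $[\frac12,\frac23]$ and $[\frac23,1)$ respectively. If the smoothing is also jointly convex in the variable and the smoothing parameter, the first value becomes $(4-2\sigma)/3$. Finally, three examples with at most three variables attain these rates along a subsequence, up to a logarithmic factor, for every choice of extrapolation coefficients in the range analyzed for SPGE.

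## 1. Introduction

The problem studied in this paper is the capped-$\ell_1$ model
$$\min_{x\in\mathcal X}\ \mathcal F(x):=f(x)+\lambda\Phi(x),\qquad \Phi(x)=\sum_{i=1}^n\min\{1,|x_i|/v\},\tag{1}$$
where $f:\mathbb R^n\to[0,\infty)$ is convex and possibly nonsmooth, $\lambda,v>0$, and $\mathcal X=\{x:l\le x\le u\}$ with $l\le0\le u$ and $l<u$. The bounds may be infinite. Bian and Chen [1] showed that, for small $v$, (1) is an exact relaxation of the problem with penalty $\lambda\|x\|_0$.

Their smoothing proximal gradient (SPG) algorithm replaces $f$ by a smooth function $\tilde f(\cdot,\mu_k)$. It keeps $\mu_k$ while an energy decreases fast enough, and otherwise resets it to $\mu_0(k+1)^{-\sigma}$. For $\sigma\in(\frac12,1)$ they obtained convergence of the iterates and the objective rate $o(k^{-(1-\sigma)})$. Zhang, Yang, Li and Zhang [11] added extrapolation, with coefficients bounded away from $1$. For the resulting SPGE algorithm they proved [11, Theorem 3.9]
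$$R_K:=\min_{0\le k\le K}\|r^k\|^2=O(K^{-(1-\sigma)}),\tag{2}$$
where $r^k$ is the proximal residual of the smoothed problem at the $k$th iterate.

Faster rates are known for other algorithms. Wu, Bian and Xue [10] obtained the objective rate $O(\ln k/k)$ for a hard thresholding method whose extrapolation coefficients may tend to $1$. Recently, Tao, Wu and Bian [7] obtained the rate $o(1/k)$ for (1) with an accelerated proximal ADMM. On the negative side, Tao [8] constructed nonconvex problems on which a variable smoothing method follows a spiral and does not converge.

We know of no earlier lower bound for the residual of SPG or SPGE, and of no improvement of (2). We show that the best exponent $\gamma$ in a bound $R_K=O(K^{-\gamma})$ is given by Table 1. Assumptions 1 and 2, recalled in Section 2, are the cap condition and the level boundedness assumed in [11].

**Table 1.** Exact exponents of $R_K$. The exponent in (2) is $1-\sigma$.

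| Setting | | $0<\sigma\le\frac12$ | $\frac12\le\sigma\le\frac23$ | $\frac23\le\sigma<1$ |
|---|---|---|---|---|
| Constant depends only on the parameters and the initial gap | $\gamma_0$ | $1-\sigma$ | $\frac1{1+2\sigma}$ | $\frac1{1+2\sigma}$ |
| Fixed problem, Assumptions 1 and 2 | $\gamma_1$ | $1$ | $2-2\sigma$ | $\frac2{1+3\sigma}$ |
| The same, with $\tilde f$ jointly convex | $\gamma_2$ | $\frac{4-2\sigma}3$ | $2-2\sigma$ | $\frac2{1+3\sigma}$ |

Thus the exponent in (2) is optimal only for uniform bounds with $\sigma\le\frac12$. At $\sigma=0.9$, the value used in the experiments of [11], it improves from $1/10$ to $5/14$ uniformly and to $20/37$ on each fixed problem.

Two mechanisms account for the table. For large $\sigma$, the descent test postpones the reduction of $\mu_k$, which helps, but the eventual reset is then very large. For small $\sigma$, the obstacle is the motion of the smoothed minimizer. Joint convexity limits this motion, and the Moreau envelope of a convex function of three variables reaches the limit.

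In Section 2, we recall the algorithm and state the results. Section 3 proves the upper bounds, and Section 4 gives the examples. Conclusions are drawn in Section 5.

**Notations.** The norm $\|\cdot\|$ is Euclidean, $t_+=\max\{t,0\}$, and $\iota_{\mathcal X}$ is the indicator function of $\mathcal X$. Gradients of $\tilde f$ are taken in $x$. The letters $c,C$ denote positive constants that do not depend on iteration indices and may change from line to line. We write $s\asymp t$ if $ct\le s\le Ct$.

## 2. Preliminaries and main results

Throughout, the *parameters* $\sigma\in(0,1)$, $a\in(0,\frac12]$, $L>\tilde L>0$ and $\alpha,\kappa,\mu_0,\lambda,v>0$ are arbitrary and fixed.

**Definition 2.1** ([1, 11]). A *smoothing function* of $f$ is a function $\tilde f:\mathbb R^n\times[0,\mu_0]\to\mathbb R$ with $\tilde f(\cdot,0)=f$ such that:

1. for $\mu>0$, $\tilde f(\cdot,\mu)$ is convex and has an $(\tilde L/\mu)$-Lipschitz gradient;
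2. $|\tilde f(x,\mu)-\tilde f(x,\mu')|\le\kappa|\mu-\mu'|$ for all $x\in\mathcal X$;
3. $\operatorname{dist}(\nabla\tilde f(y,\mu),\partial f(x))\to0$ as $y\to x\in\mathcal X$ and $\mu\downarrow0$.

It is *jointly convex* if it is convex on $\mathcal X\times[0,\mu_0]$.

We impose the first condition on all of $\mathbb R^n$ because extrapolated points can leave $\mathcal X$. If $f$ is $L_f$-Lipschitz on $\mathbb R^n$ and $L_f^2\le2\kappa\tilde L$, the Moreau envelope
$$\mathcal M_\mu f(x)=\min_{x'}\Big\{f(x')+\frac{\tilde L}{2\mu}\|x-x'\|^2\Big\}=\max_{\|\xi\|\le L_f}\Big\{\langle\xi,x\rangle-f^*(\xi)-\frac{\mu\|\xi\|^2}{2\tilde L}\Big\}$$
is a jointly convex smoothing function. Its gradient is $\tilde L(x-x')/\mu\in\partial f(x')$, where $x'$ is the minimizer. The Huber smoothing of the $\ell_1$ loss used in [11] is also jointly convex.

**Assumption 1.** There is $L_f<\lambda/v$ such that $\|\xi\|\le L_f$ for all $x\in\mathcal X$ and $\xi\in\partial f(x)$.

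**Assumption 2.** $\mathcal F$ is level bounded on $\mathcal X$.

Let $\theta_1(t)=0$, $\theta_2(t)=t/v-1$ and $\theta_3(t)=-t/v-1$. For $d\in\{1,2,3\}^n$, the function $\Phi^d(x)=\sum_i(|x_i|/v-\theta_{d_i}(x_i))$ is convex and $\Phi^d\ge\Phi$. Equality holds at $x$ for $d=d^x$, where $d^x_i=1,2,3$ according as $|x_i|<v$, $x_i\ge v$ or $x_i\le-v$. Put $\tilde{\mathcal F}=\tilde f+\lambda\Phi$ and $\tilde{\mathcal F}^d=\tilde f+\lambda\Phi^d$.

**Algorithm 1 (SPGE [11]).** Take $x^{-1}=x^0\in\mathcal X$ and $\mu_{-1}=\mu_0$. The coefficients $\beta_k\ge0$ must satisfy
$$b_k:=\beta_k^2\,\frac{\mu_k}{\mu_{k+1}}\le1-a\,\frac{\mu_{k+1}}{\mu_k}.\tag{3}$$
Write $\Delta_k=x^k-x^{k-1}$, $\tau_k=L(1+b_k)/(4\mu_k)$ and
$$H_k=\tilde{\mathcal F}(x^k,\mu_{k-1})+\tau_{k-1}\|\Delta_k\|^2,\qquad E_k=H_k+\kappa\mu_{k-1}.$$
For $k=0,1,\dots$, perform the following steps.

*Step 1.* Set $d^k=d^{x^k}$ and $y^k=x^k+\beta_{k-1}\Delta_k$.

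*Step 2.* Compute
$$x^{k+1}=\operatorname*{argmin}_{x\in\mathcal X}\Big\{\langle\nabla\tilde f(y^k,\mu_k),x\rangle+\frac L{2\mu_k}\|x-y^k\|^2+\lambda\Phi^{d^k}(x)\Big\}.$$

*Step 3.* If $E_k-E_{k+1}\ge\alpha\mu_k^2$, test $k$ *passes* and $\mu_{k+1}=\mu_k$. Otherwise it *fails* and $\mu_{k+1}=\mu_0(k+1)^{-\sigma}$.

The proximal residual is
$$r^k=x^k-\operatorname{prox}_{\lambda\Phi^{d^k}+\iota_{\mathcal X}}\big(x^k-\nabla\tilde f(x^k,\mu_k)\big).$$

**Remark 1.** A *run* is any collection of sequences satisfying these relations, however the $\beta_k$ were selected. Runs exist: one can choose $b_k\in[0,1-a]$ before test $k$ and determine $\beta_k$ afterwards. The choice $\beta_k\equiv0$ gives SPG with a fixed $L$.

**Lemma 2.2** ([5]; see [11, Lemma 3.8]). *For a proper closed convex function $g$, all $x,\xi$ and all $t>0$,*
$$\min\{1,t\}\,\|x-\operatorname{prox}_g(x-\xi)\|\le\|x-\operatorname{prox}_{tg}(x-t\xi)\|.$$

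The main results are the next two theorems, with $\gamma_0,\gamma_1,\gamma_2$ as in Table 1.

**Theorem 2.3.** *Every run has the following properties.*

*(i) $R_K\le CK^{-\gamma_0}$ for all $K\ge1$, where $C$ depends only on the parameters and an upper bound for $\mathcal F(x^0)-\inf_{\mathcal X}\mathcal F$.*

*(ii) Under Assumptions 1 and 2, $R_K=O(K^{-\gamma_1})$. If also $\sigma\ge\frac12$, then $\mathcal F(x^K)$ has a limit $\mathcal F_\infty$ and $\mathcal F(x^K)-\mathcal F_\infty=O(K^{-\gamma_1/2})$.*

*(iii) Under Assumptions 1 and 2, if $\tilde f$ is jointly convex, then $R_K=O(K^{-\gamma_2})$.*

*The constants in (ii) and (iii) may depend on the run.*

**Theorem 2.4.** *For each $i\in\{0,1,2\}$ there are $f$, $\tilde f$ and $x^0$, with $\mathcal X=\mathbb R^n$ and $n\le3$, such that every run satisfies, for some $c>0$,*
$$R_K\ge cK^{-\gamma_i}(\ln K)^{-4}\quad\text{for infinitely many }K.$$
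*Assumption 1 holds in all cases, and Assumption 2 holds for $i=1,2$. The smoothing function is the Moreau envelope of $f$, except when $i=1$ and $\sigma<\frac12$. For $i=1,2$ and $\sigma\ge\frac12$, also $\mathcal F(x^K)-\mathcal F_\infty\ge cK^{-\gamma_1/2}(\ln K)^{-4}$ for infinitely many $K$.*

## 3. Convergence rate analysis of the SPGE algorithm

We first record how $\mu_k$ evolves. Let $m_k=\mu_0\max\{k,1\}^{-\sigma}$. By induction, $\mu_k$ is nonincreasing and $\mu_k\ge m_k$. Hence (3) gives $\beta_k\le\bar\beta:=\sqrt{1-a}$. Put $B=1/(1-\bar\beta)$.

For $k\ge1$, let $j(k)\ge1$ be the largest $j\le k$ with $\mu_j=m_j$. Tests $j(k),\dots,k-1$ pass, so $\mu_k=m_{j(k)}$. If $j(k)\ge2$, test $j(k)-1$ fails.

Call $k$ *regular* if $\mu_k\ge\mu_{k-1}/2$. If $k$ is not regular, then test $k-1$ failed and $\mu_{k+1}\ge m_{k+1}\ge m_k/2=\mu_k/2$. Thus one of any two consecutive indices is regular. We measure progress by
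$$g_k=\big(\|\Delta_k\|+\|x^{k+1}-y^k\|\big)/\mu_k.$$
Until Theorem 2.3(i) is proved, constants depend only on the quantities listed there. The following lemma refines [11, Lemma 3.3].

**Lemma 3.1.** *There are numbers $D_k\ge0$, with $D_k\ge c\mu_kg_k^2$ for regular $k$, such that for all $x\in\mathcal X$*
$$H_{k+1}\le\tilde{\mathcal F}^{d^k}(x,\mu_k)+\tau_{k-1}\|\Delta_k\|^2-D_k+\frac L{\mu_k}\langle x-x^k,x^{k+1}-y^k\rangle.\tag{4}$$
*Moreover,*
$$E_k-E_{k+1}\ge D_k,\qquad E_k\ge\mathcal F(x^k)+\tau_{k-1}\|\Delta_k\|^2,\qquad\|r^k\|\le Cg_k.\tag{5}$$

*Proof.* Strong convexity of the subproblem, the descent lemma and convexity of $\tilde f(\cdot,\mu_k)$ give
$$\tilde{\mathcal F}(x^{k+1},\mu_k)\le\tilde{\mathcal F}^{d^k}(x,\mu_k)+\frac L{2\mu_k}\big(\|x-y^k\|^2-\|x-x^{k+1}\|^2\big)-\frac{L-\tilde L}{2\mu_k}\|x^{k+1}-y^k\|^2.$$
The difference of squares equals $\beta_{k-1}^2\|\Delta_k\|^2-\|\Delta_{k+1}\|^2+2\langle x-x^k,x^{k+1}-y^k\rangle$. This is (4) with
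$$D_k=\frac{L(1-b_{k-1})}{4\mu_{k-1}}\|\Delta_k\|^2+\frac{L(1-b_k)}{4\mu_k}\|\Delta_{k+1}\|^2+\frac{L-\tilde L}{2\mu_k}\|x^{k+1}-y^k\|^2.$$
For regular $k$, (3) gives $(1-b_{k-1})/\mu_{k-1}\ge a/(4\mu_k)$, so $D_k\ge c\mu_kg_k^2$. The first two inequalities in (5) follow from (4) at $x=x^k$ and the Lipschitz continuity of $\tilde f$ in $\mu$.

The map $T:y^k\mapsto x^{k+1}$ of Step 2 is $2$-Lipschitz. By Lemma 2.2,
$$\min\{1,\mu_k/L\}\|r^k\|\le\|x^k-T(x^k)\|\le\|\Delta_{k+1}\|+2\|y^k-x^k\|\le3\mu_kg_k.\qquad\square$$

**Lemma 3.2.** *We have $\mu_k\le Ck^{-\min\{\sigma,1/2\}}$ for $k\ge1$. If $j(K)\ge3$, then $g_k^2\le C\mu_k$ for some $k\in\{j(K)-2,\,j(K)-1\}$.*

*Proof.* The total decrease of $E_k$ is at most $\mathcal F(x^0)-\inf_{\mathcal X}\mathcal F+2\kappa\mu_0$. Hence $k-j(k)\le C\mu_k^{-2}$. Since $j(k)=(\mu_0/\mu_k)^{1/\sigma}$, the first claim follows.

Test $j(K)-1$ fails. If this index is not regular, then $j(K)-2$ is regular and its test also fails. At a regular index with a failed test, $c\mu_kg_k^2\le E_k-E_{k+1}<\alpha\mu_k^2$. $\square$

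**Proof of Theorem 2.3(i).** Summing (5) over the regular indices gives $R_K\le C/(K\mu_K)\le CK^{\sigma-1}$. This settles $\sigma\le\frac12$.

For $\sigma>\frac12$, put $J=K^{2/(1+2\sigma)}$. We may assume $J\ge3$. If $j(K)\le J$, then $R_K\le CJ^\sigma/K$. If $j(K)>J$, Lemma 3.2 gives $R_K\le CJ^{-1/2}$. Both bounds equal $CK^{-1/(1+2\sigma)}$. $\square$

For the rest of this section, Assumptions 1 and 2 hold and constants may depend on the run. We need an identification property of the kind known for SPG [1].

**Lemma 3.3.** *The iterates are bounded, and there are $k_0$ and $d$ with $d^k=d$ for all $k\ge k_0$.*

*Proof.* By (5), $\mathcal F(x^k)\le E_0$ and $\|\Delta_k\|^2\le4E_0\mu_{k-1}/L\to0$. So the iterates are bounded. By compactness, Definition 2.1 and Assumption 1, all large $k$ satisfy $\|\nabla\tilde f(y^k,\mu_k)\|\le\lambda/v$ and $\|\Delta_k\|<v/B$. We consider only such $k$, fix one coordinate and suppress its index.

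If $|x^k|<v$, Step 2 is soft thresholding at $\lambda\mu_k/(Lv)$ followed by projection onto $[l,u]\ni0$. If in addition $x^{k+1}>0$, it follows that $x^{k+1}\le y^k$, and hence $\Delta_{k+1}\le\bar\beta(\Delta_k)_+$.

Suppose the coordinate enters $(-v,v)$ at index $k_1$ and first leaves it at index $k_2$. By symmetry, let $x^{k_2}\ge v$. Take the smallest $j\in[k_1,k_2]$ with $x^j,\dots,x^{k_2}>0$. Then
$$x^{k_2}\le x^j+(B-1)(\Delta_j)_+.$$
If $x^{j-1}\le0$, the right side is at most $B\Delta_j<v$. Otherwise $j=k_1$ and $x^{j-1}\ge v$, so $\Delta_j<0$ and the right side is $x^j<v$. Both cases are contradictions.

Thus a coordinate that enters $(-v,v)$ stays there. It cannot jump over this interval, so its label changes only finitely often. $\square$

Fix a compact convex set $Y\subseteq\mathcal X$ containing the iterates, and define
$$V(\mu)=\min_{x\in Y}\tilde{\mathcal F}^d(x,\mu).$$
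This function is $\kappa$-Lipschitz. Inserting a minimizer into (4) gives
$$0\le H_{k+1}-V(\mu_k)\le Cg_k\qquad(k\ge k_0).\tag{6}$$
The next lemma uses the familiar device of bounding the gap first and then summing the descent inequality over the remaining indices [4].

**Lemma 3.4.** *Let $\Theta\ge1$, $N\ge8$, $0<\nu\le\Theta$, $\omega\ge0$ and $\Theta\ge e_0\ge\dots\ge e_N\ge0$. Let $g_0,\dots,g_{N-1}$ be any nonnegative numbers. Suppose that one of any two consecutive indices $k<N$ satisfies*
$$e_k-e_{k+1}\ge\nu g_k^2/\Theta\quad\text{and}\quad e_{k+1}\le\Theta g_k+\omega.$$
*Then, with $C$ depending only on $\Theta$,*
$$e_{\lceil N/2\rceil}\le\frac C{\nu N}+\omega,\qquad\min_kg_k^2\le C\Big(\frac1{\nu^2N^2}+\frac\omega{\nu N}\Big).$$

*Proof.* Call such indices good. Each half of the range contains at least $N/8$ of them. Put $\hat e_k=e_k-\omega$. For the first claim we may assume $\hat e_{\lceil N/2\rceil}>0$. A good index in the first half satisfies $\hat e_k\ge\hat e_{k+1}+\nu\hat e_{k+1}^2/\Theta^3$. As $\nu\hat e_{k+1}\le\Theta^2$, this gives $1/\hat e_{k+1}-1/\hat e_k\ge\nu/(2\Theta^3)$. Summing proves the first claim. Summing the assumed decrease over the good indices in the second half proves the other. $\square$

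**Corollary 3.5.** *For large $K$,*
$$\min_{K/2\le k<K}g_k^2\le C\Big(\frac1{K^2\mu_K^2}+\frac{\mu_{\lceil K/2\rceil}-\mu_K}{K\mu_K}\Big),\tag{7}$$
$$K-j(K)\le C\mu_K^{-3/2},\qquad\mu_K\le CK^{-\min\{\sigma,2/3\}}.\tag{8}$$

*Proof.* Let $k_0\le j\le K-8$, and put $e_k=E_k-V(\mu_K)-\kappa\mu_K$ for $j\le k\le K$. The function $V(\mu)+\kappa\mu$ is nondecreasing and $2\kappa$-Lipschitz. By (5) and (6), Lemma 3.4 applies with $N=K-j$, $\nu=\mu_K$ and $\omega=2\kappa(\mu_j-\mu_K)$. The choice $j=\lceil K/2\rceil$ gives (7).

Next take $j=j(K)$, which tends to infinity. If $N\ge8$, then $\omega=0$ and all the tests in the range pass, so
$$\lfloor N/2\rfloor\,\alpha\mu_K^2\le e_{j+\lceil N/2\rceil}\le C/(\mu_KN).$$
Thus $N\le C\mu_K^{-3/2}$, which is trivial for $N<8$. Adding $j(K)=(\mu_0/\mu_K)^{1/\sigma}$ completes (8). $\square$

**Proof of Theorem 2.3(ii).** If $\sigma\le\frac23$, then $\mu_k\asymp k^{-\sigma}$ by (8). So (7) gives an index $k\in[K/2,K)$ with $g_k^2\le C(K^{2\sigma-2}+K^{-1})\le CK^{-\gamma_1}$.

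If $\sigma>\frac23$, put $J=K^{3/(1+3\sigma)}=o(K)$.

*Case 1: $j(K)\le J$.* The last term of (7) vanishes, and some $k\in[K/2,K)$ has $g_k^2\le CJ^{2\sigma}K^{-2}=CK^{-\gamma_1}$.

*Case 2: $j(K)>J$.* Lemma 3.2 and (8) give $k\in[J-2,K)$ with $g_k^2\le C\mu_k\le CJ^{-2/3}=CK^{-\gamma_1}$.

This proves the residual bound. When $\sigma\ge\frac12$, each index found above also satisfies $\mu_k\le CK^{-\gamma_1/2}$ by (8). Therefore
$$V(0)\le\mathcal F(x^K)\le E_{k+1}\le V(0)+2\kappa\mu_k+Cg_k\le V(0)+CK^{-\gamma_1/2}.\qquad\square$$

For a jointly convex smoothing, $V$ is convex. We will choose a short range of indices on which $V$ is almost affine and subtract that affine function from the energy. Convexity in the smoothing parameter is also used, for objective bounds, in [2, 9].

**Proof of Theorem 2.3(iii).** Only $\sigma<\frac12$ remains. For large $K$, set
$$\nu=m_K,\qquad M=\lfloor K^{(1-2\sigma)/3}\rfloor,\qquad N=\lfloor K/(2M)\rfloor,\qquad\epsilon=K^{-(2-\sigma)/3}.$$
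Then $\epsilon\asymp\nu/M^2\asymp1/(\nu N)$. By (8), the lag $\Lambda_k=\mu_k-m_k$ is $O(k^{3\sigma/2}k^{-\sigma-1})$. In particular, all large indices are regular, and $\Lambda_k=o(\epsilon)$ uniformly for $K/3\le k\le K$.

*Choice of the range.* Let $\nu_i=\mu_{K-iN}$ for $0\le i\le M$. The bound on the lag gives $\nu_{i+1}-\nu_i\asymp\nu/M$. The right derivatives $q_i=V'_+(\nu_i)$ are nondecreasing and lie in $[-\kappa,\kappa]$. Hence some $i\le M-2$ has $q_{i+2}-q_i\le4\kappa/(M-1)$. Define
$$\ell(\mu)=V(\nu_i)+q_i(\mu-\nu_i),\qquad W=\{k:K-(i+2)N\le k<K-(i+1)N\}.$$
Then $\ell\le V$. For $k\in W$ we have $\mu_k\in[\nu_{i+1},\nu_{i+2}]$, and so $V(\mu_k)-\ell(\mu_k)\le C\nu/M^2\le C\epsilon$.

*A modified energy.* Put $\mu_k'=\max\{\mu_k,m_{k-1}\}\le\mu_{k-1}$ and $S_k=\Lambda_k+\mu_{k-1}-\mu_k'$. Note that $0\le\mu'_k-\mu_k\le C\nu/K$, and
$$S_{k+1}=\begin{cases}\Lambda_k&\text{if test $k$ fails},\\ \Lambda_k+m_k-m_{k+1}=\Lambda_{k+1}&\text{if test $k$ passes}.\end{cases}$$
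The quantities $U_k=H_k-\ell(\mu_{k-1})+2\kappa S_k$ are bounded independently of $K$. By (6),
$$0\le U_{k+1}\le Cg_k+C\epsilon\qquad(k\in W).\tag{9}$$
We claim that
$$U_{k+1}\le U_k-c\nu g_k^2+C\nu\epsilon g_k\qquad(k\in W).\tag{10}$$

*Case 1: test $k$ passes.* Since $\kappa+q_i\le2\kappa$,
$$\begin{aligned}U_{k+1}-U_k&\le E_{k+1}-E_k+2\kappa(\mu_{k-1}-\mu_k+S_{k+1}-S_k)\\&=E_{k+1}-E_k+2\kappa(\mu_k'-\mu_k+m_k-m_{k+1}).\end{aligned}$$
The last term is at most $C\nu/K\le\alpha\nu^2/2\le(E_k-E_{k+1})/2$. Now (5) gives (10).

*Case 2: test $k$ fails.* The function $G(x,\mu)=\tilde{\mathcal F}^d(x,\mu)-\ell(\mu)$ is convex and nonnegative on $Y\times[0,\mu_0]$. It is $2\kappa$-Lipschitz in $\mu$ and vanishes at some $(x^*,\nu_i)$. Let
$$t=\frac{\mu'_k-\mu_k}{\mu'_k-\nu_i}\le\frac{CM}K\le C\nu\epsilon,\qquad x=(1-t)x^k+tx^*.$$
Since $t\in[0,1]$ and $\mu_k=(1-t)\mu_k'+t\nu_i$, joint convexity gives
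$$G(x,\mu_k)\le G(x^k,\mu_k')\le G(x^k,\mu_{k-1})+2\kappa(S_k-S_{k+1}).$$
Insert this $x$ into (4). The inner product term is at most $Ctg_k$, and (10) follows.

By (10), either $g_k\le C\epsilon$ for some $k\in W$, or $U_k-U_{k+1}\ge c\nu g_k^2$ throughout $W$. In the second case, (9) and Lemma 3.4 with $\omega=C\epsilon$ give $\min_Wg_k^2\le C\epsilon^2$. Hence $R_K\le C\epsilon^2=CK^{-\gamma_2}$. $\square$

## 4. Worst-case examples

In this section, we prove Theorem 2.4 with three examples, all with $\mathcal X=\mathbb R^n$. We repeatedly use the fact that the proximal map leaves a coordinate with label $2$ unchanged when its input is nonnegative.

The first example is a very flat function of one variable. Such functions are a standard source of lower bounds for gradient methods; see [6]. Here the point is their interaction with the resets of $\mu_k$.

**Example 4.1.** Let $p\in\{1,2\}$, $\xi_1=v$, $\xi_{i+1}=\xi_i+2^{(p-1)i}/i^2$ and $\xi_\infty=\lim\xi_i\le\infty$. For small $\zeta>0$, let $s$ be the continuous function with $s(\xi_i)=\zeta2^{-i}$ that is affine between these points, constant on $(-\infty,v]$ and zero on $[\xi_\infty,\infty)$. Take
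$$f(x)=\int_x^\infty s(t)\,dt+\zeta(x-\xi_\infty)_+,\qquad\tilde f(\cdot,\mu)=\mathcal M_\mu f,\qquad x^0=v.$$
The last term of $f$ is absent for $p=2$.

The function $f$ is finite, nonnegative and convex. Both $f$ and $s$ are $\zeta$-Lipschitz. Thus Definition 2.1 and Assumption 1 hold for small $\zeta$, and Assumption 2 holds for $p=1$.

**Proof of Theorem 2.4 for $\gamma_0$, and for $\gamma_1=\gamma_2$ when $\sigma\ge\frac12$.** Let $\rho=(1+\bar\beta)/2$ and $C_1=\mu_0/(L(\rho-\bar\beta))$. Require also $\zeta\mu_0\le\tilde L$ and $\zeta C_1\le1-\rho$.

For $y<\xi_\infty$, the minimizer defining $\mathcal M_\mu f(y)$ is the solution $x'\in[y,\xi_\infty)$ of $x'=y+\mu s(x')/\tilde L$. Since $s$ is $\zeta$-Lipschitz,
$$s(y)/2\le-\nabla\tilde f(y,\mu)=s(x')\le s(y).$$
Write $s_k=s(x^k)$. We show by induction that $x^k\ge v$, $s_k>0$ and $0\le\Delta_k\le C_1s_k$. These bounds give $s(y^k)\ge\rho s_k>0$. Therefore
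$$0\le\Delta_{k+1}\le\bar\beta\Delta_k+\mu_ks_k/L\le\rho C_1s_k,\qquad s_{k+1}\ge\rho s_k,\tag{11}$$
which completes the induction.

It follows that $R_K\ge s_K^2/4$, so $s_K\to0$ by Theorem 2.3(i). Let $n_i$ be the first index with $x^{n_i}\ge\xi_i$. Then $s_{n_i}\asymp2^{-i}$ and $x^{n_i}-\xi_i\le\Delta_{n_i}\le C2^{-i}$. Summing (11) gives
$$\xi_{i+1}-\xi_i\le C2^{-i}\Big(1+\sum_{n_i\le k<n_{i+1}}\mu_k\Big).$$
Thus, for large $i$,
$$\sum_{n_i\le k<n_{i+1}}\mu_k\ge cT_i,\qquad T_i:=2^{pi}/i^2.\tag{12}$$

Let $\bar\sigma=\min\{\sigma,\frac12\}$ if $p=2$, and $\bar\sigma=\min\{\sigma,\frac23\}$ if $p=1$. Lemma 3.2 and (8) give $\mu_k\le Ck^{-\bar\sigma}$. Hence (12) implies $n_i\ge cT_i^{1/(1-\bar\sigma)}$.

Since $\mu_k\to0$, infinitely many intervals $[n_i,n_{i+1})$ contain a failed test. For such an $i$, we have $\mu_k\le\mu_0n_i^{-\sigma}$ for all $k\ge n_{i+1}$. Applying (12) to the next interval yields
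$$K:=n_{i+2}\ge cT_i^{\,Q},\qquad Q=1+\frac\sigma{1-\bar\sigma}.$$
Consequently $i\le C\ln K$ and
$$R_K\ge c4^{-i}\ge cK^{-2/(pQ)}(\ln K)^{-4/p}.$$
The exponent $2/(pQ)$ equals $\gamma_0$ for $p=2$. It equals $\gamma_1=\gamma_2$ for $p=1$ and $\sigma\ge\frac12$. In the latter case, $x^K<\xi_{i+3}$ by (12), so
$$\mathcal F(x^K)-\mathcal F_\infty\ge f(\xi_{i+3})\ge c2^{-i}i^{-2}\ge cK^{-\gamma_1/2}(\ln K)^{-4}.\qquad\square$$

**Remark 2.** For $p=2$ the example is not level bounded. However, for any given run and $K$, adding $\zeta(x-T)_+$ to $f$ with $T$ large makes it level bounded without changing $\mathcal F(x^0)$ or $r^0,\dots,r^K$. So Assumption 2 does not improve the exponent of the uniform bound in Theorem 2.3(i).

For $\sigma<\frac12$, we make the iterates chase a target that moves around a circle. The next lemma shows that no admissible extrapolation lets them reach the circle. Write $\mathbf e(\varphi)=(\cos\varphi,\sin\varphi)$.

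**Lemma 4.1.** *Let $C_0\ge1$ and $\delta=1/(6BC_0^2)$, and let $\eta>0$ be sufficiently small in terms of $B$ and $C_0$. Suppose that*
$$\omega_k:=\varphi_k-\varphi_{k+1}\in(0,\tfrac1{16}],\qquad\sum_k\omega_k=\infty,\qquad C_0^{-1}\eta\omega_k\le t_k\le C_0\eta\omega_k.$$
*Let $\mathbf e_k$ be unit vectors with $\|\mathbf e_k-\mathbf e(\varphi_k)\|\le\frac14$, and let $\beta_k\in[0,\bar\beta]$. If $w^{-1}=w^0=0$ and*
$$w^{k+1}=(1-t_k)\big(w^k+\beta_{k-1}(w^k-w^{k-1})\big)+t_k\mathbf e_k,\tag{13}$$
*then $\|w^k\|\le1-\delta$ and $\|w^k-w^{k-1}\|\le1$ for all $k$.*

*Proof.* We remove the momentum by a variable-coefficient version of the usual heavy-ball substitution [3]. Put $\beta'_k=(1-t_k)\beta_{k-1}$ and $\pi_k=\sum_{j\ge k}\prod_{i=k}^j\beta_i'\le B-1$. Since $\pi_k=\beta_k'(1+\pi_{k+1})$, the points $\hat w^k=w^k+\pi_k(w^k-w^{k-1})$ satisfy
$$\hat w^{k+1}=\hat w^k+\hat t_k(\mathbf e_k-w^k),\qquad\hat t_k=(1+\pi_{k+1})t_k\in[t_k,Bt_k].$$

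Partition the indices into consecutive blocks $I$ with $\Omega=\sum_I\omega_k\in[16,17]$. The integral of $\mathbf e$ over any interval has norm at most $2$. Comparing with this integral gives
$$\Big\|\sum_I\omega_k\mathbf e_k\Big\|\le2+\frac\Omega{32}+\frac\Omega4\le\frac\Omega2.$$
Let $\Sigma=\sum_I\hat t_k\le BC_0\eta\Omega\le1$. For every unit vector $q$,
$$\sum_I\hat t_k\big(1-\langle q,\mathbf e_k\rangle\big)\ge\frac{\eta\Omega}{2C_0}\ge3\delta\Sigma.$$
Hence $\|\sum_I\hat t_k\mathbf e_k\|\le(1-3\delta)\Sigma$.

Assume inductively that $\|w^k\|\le1$ for $k<K$. Then
$$\|w^{k+1}-w^k\|\le\bar\beta\|w^k-w^{k-1}\|+2t_k\qquad(k<K),\tag{14}$$
so these steps have length at most $C\eta\le1$. Consequently $\|w^k-\hat w^i\|\le C\eta\le\delta$ whenever $k\le K$ lies in the block starting at $i$. For a block $[i,i')$ with $i'\le K$, we obtain
$$\|\hat w^{i'}\|\le(1-\Sigma)\|\hat w^i\|+(1-2\delta)\Sigma.$$
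Since $\hat w^0=0$, we have $\|\hat w^i\|\le1-2\delta$ at every block start $i\le K$. Thus $\|w^K\|\le1-\delta$. $\square$

We now construct the moving target. Let $\sigma<\frac12$, fix $\zeta>0$ with $2\zeta<\lambda/v$ and $2\zeta^2\le\kappa\tilde L$, and put $Z=2\zeta\mu_0/\tilde L$. The two remaining examples use the following data.

| | $\chi$ | $A(z)$ | $A_k$ |
|---|---|---|---|
| Example 4.2 | $1/2$ | $1$ | $1$ |
| Example 4.3 | $(2-\sigma)/3$ | $1/(1+\ln(Z/z))$ | $1/\ln(k+2)$ |

In both cases $\chi\ge\frac12$ and $\chi+\sigma<1$. For $w\in\mathbb R^2$ and $0<z\le Z$, define
$$h(z)=A(z)z^{\chi/\sigma},\qquad\varphi(z)=-\vartheta\int_z^ZA(t)\,t^{(\chi-1)/\sigma}dt,\qquad P(w,z)=\tfrac12h(z)\|w-\mathbf e(\varphi(z))\|^2,$$
and set $P(w,0)=0$. To fix $\vartheta>0$, consider any function $\bar z$ on $[0,\mu_0]$ with
$$\bar z(0)=0,\qquad\zeta/(2\tilde L)\le\bar z'\le\zeta/\tilde L.\tag{15}$$
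The angles $\varphi_k=\varphi(\bar z(m_{k+1}))$ have decrements
$$\omega_k\asymp\vartheta A_k(k+1)^{-\chi-\sigma},\tag{16}$$
with constants independent of $\vartheta$ and $\bar z$. Their sum diverges. Choose $\vartheta$ so that $\omega_k\le\frac1{16}$ for all $k$ and all such $\bar z$.

We have $|h'|\le Ch/z$, $|h''|\le Ch/z^2$ and $|\varphi''|\le C\varphi'/z$. Also $1/z\le C\varphi'$, because $\chi+\sigma<1$. Thus, for $\|w\|\le4$, the partial derivatives of $P$ satisfy
$$P_{ww}=hI,\qquad|P_z|+\|P_{wz}\|\le Ch\varphi'\le C,\qquad|P_{zz}|\le Ch\varphi'^2.\tag{17}$$
Below, $\eta>0$ is chosen last, and $c,C$ do not depend on it.

**Example 4.2.** Let $n=2$, $x^0=(v+2,v+2)$ and $\bar z(\mu)=\zeta\mu/\tilde L$. Define
$$f^\mu(x^0+w)=\begin{cases}\max\{\zeta(\|w\|-3),\ \eta P(w,\bar z(\mu))\},&\|w\|\le4,\\ \zeta(\|w\|-3),&\|w\|>4.\end{cases}$$
Take $f(x)=f^0(x)=\zeta(\|x-x^0\|-3)_+$ and $\tilde f(\cdot,\mu)=\mathcal M_\mu f^\mu$.

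For small $\eta$ the two formulas agree when $3.5\le\|w\|\le4$. So $f^\mu$ is convex and $\zeta$-Lipschitz, and by (17) it is $C\eta$-Lipschitz in $\mu$. Hence $\tilde f$ is Lipschitz in $\mu$ with constant $C\eta+\zeta^2/(2\tilde L)\le\kappa$. The third condition of Definition 2.1 follows by passing to the limit in the subgradient inequality. Assumptions 1 and 2 hold.

**Example 4.3.** Let $n=3$ and $x^0=(v+2,v+2,0)$. Here $h\varphi'^2=\vartheta^2A^3/z$. Put $\psi(z)=C_2\int_0^zA(t)^2dt$, so that $\psi''=2C_2A^3/z$. By (17), a large $C_2$ ensures
$$P_{zz}+\psi''\ge\|P_{wz}\|^2/h.$$
By the Schur complement criterion and continuity, $P+\psi$ is convex on $\mathcal Q=\{\|w\|\le4\}\times[0,Z]$. For small $\eta$, the function
$$f_0(w,z)=\zeta(Z-z)+\eta\big(P(w,z)+\psi(z)\big)$$
is nonnegative, convex and $2\zeta$-Lipschitz on $\mathcal Q$. Take
$$f(x^0+x)=\min_{x'\in\mathcal Q}\{f_0(x')+2\zeta\|x-x'\|\},\qquad\tilde f(\cdot,\mu)=\mathcal M_\mu f.$$
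Then $f$ is convex, nonnegative, coercive and $2\zeta$-Lipschitz, and $f(x^0+\cdot)=f_0$ on $\mathcal Q$. So $\tilde f$ is a jointly convex smoothing function, and both assumptions hold.

Finally, let $\Gamma(z)=z/(\zeta-\eta\psi'(z))$. Since $\psi'$ and $z\psi''$ are nonnegative and bounded, $1/\zeta\le\Gamma'\le2/\zeta$ for small $\eta$. Thus $\bar z(\mu):=\Gamma^{-1}(\mu/\tilde L)$ satisfies (15).

In Example 4.3 the penalty keeps the third coordinate at zero, while the envelope samples $f$ at a height close to $\bar z(\mu)$. The next lemma makes the second statement precise. We identify $\mathbb R^2$ with $\mathbb R^2\times\{0\}$.

**Lemma 4.2.** *In Examples 4.2 and 4.3, let $\eta$ be small, $y\in\mathbb R^2$, $\|y\|\le2$ and $0<\mu\le\mu_0$. Put $\hat\mu=\mu/\tilde L$. The first two components of $\nabla\tilde f(x^0+y,\mu)$ are*
$$\frac{\eta h(z)}{1+\hat\mu\eta h(z)}\big(y-\mathbf e(\varphi(z))\big)\tag{18}$$
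*for some $z\in[\zeta\hat\mu/2,\,3\zeta\hat\mu/2]$ with $|\varphi(z)-\varphi(\bar z(\mu))|\le\frac18$.*

*Proof.* For each $z$, let $w(z)$ solve $w=y-\hat\mu\eta P_w(w,z)$. It is a convex combination of $y$ and $\mathbf e(\varphi(z))$, so $\|w(z)\|\le2$. Moreover, $(y-w(z))/\hat\mu$ equals (18). In Example 4.2, the point $x^0+w(\bar z(\mu))$ is stationary for the convex problem defining the envelope, which proves the claim.

In Example 4.3, the remaining stationarity equation is
$$z=\hat\mu\big(\zeta-\eta\psi'(z)-\eta P_z(w(z),z)\big).$$
For small $\eta$, the right side lies in $[\zeta\hat\mu/2,3\zeta\hat\mu/2]\subset(0,Z)$. The intermediate value theorem gives a solution in this interval. Then $(w(z),z)$ is interior to $\mathcal Q$ and yields the minimizer defining the envelope. The equation and (17) give $|\Gamma(z)-\hat\mu|\le C\eta z\,h(z)\varphi'(z)$. As $\Gamma'\ge1/\zeta$ and $z\asymp\bar z(\mu)$,
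$$|\varphi(z)-\varphi(\bar z(\mu))|\le C\eta z\,h(z)\varphi'(z)^2\le C\eta\le\tfrac18.\qquad\square$$

**Proof of Theorem 2.4 for $\gamma_1$ and $\gamma_2$ when $\sigma<\frac12$.** Consider any run on Example 4.2 or 4.3. We prove by induction that $\mu_k\le m_{k-1}$ and $x^k=x^0+w^k$, where $w^0,\dots,w^k\in\mathbb R^2$ obey (13) with data satisfying the hypotheses of Lemma 4.1. The lemma applies to such a finite sequence, because the data can be continued by $t_j=\eta\omega_j$ and $\mathbf e_j=\mathbf e(\varphi_j)$.

Assume the claim up to index $k$. Then $\|y^k-x^0\|\le2$ and $\mu_k\asymp(k+1)^{-\sigma}$. By (16) and (18), the gradient step in the first two coordinates has the form (13), with $\mathbf e_k=\mathbf e(\varphi(z))$ and
$$t_k\asymp\eta\mu_kh(z)\asymp\eta\omega_k.$$
The comparison constants, which determine $C_0$, are independent of $k$ and $\eta$. Since $m_{k+1}\le\mu_k\le m_{k-1}$, we have $|\varphi(\bar z(\mu_k))-\varphi_k|\le\frac18$. Hence $\|\mathbf e_k-\mathbf e(\varphi_k)\|\le\frac14$.

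After this step the first two coordinates exceed $v$, so the proximal map does not change them. In Example 4.3 the third coordinate stays zero, because $2\zeta<\lambda/v$.

It remains to show $\mu_{k+1}\le m_k$. This is clear if $\mu_k=m_k$. Otherwise $\mu_k=\mu_{k-1}$. By (14), $\|\Delta_k\|+\|\Delta_{k+1}\|\le C\eta(k+1)^{-\chi-\sigma}$. Since $\Phi(x^k)=\Phi(x^{k+1})$, convexity and (18) give, for small $\eta$,
$$E_k-E_{k+1}\le C\eta(k+1)^{-\chi}\|\Delta_{k+1}\|+\frac L{2\mu_k}\|\Delta_k\|^2\le C\eta^2(k+1)^{-2\chi-\sigma}<\alpha\mu_k^2.$$
So test $k$ fails and $\mu_{k+1}=m_{k+1}$. This completes the induction.

Now $\|w^k\|\le1-\delta$ for all $k$, and the first two components of $r^k$ are given by (18) with $y=w^k$. Therefore
$$\|r^k\|\ge c\eta A_k(k+1)^{-\chi}\qquad\text{for all }k\ge0.\tag{19}$$
For every $K\ge2$, this gives $R_K\ge c\eta^2K^{-1}$ in Example 4.2 and $R_K\ge c\eta^2K^{-(4-2\sigma)/3}(\ln K)^{-2}$ in Example 4.3. $\square$

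**Remark 3.** By (5), $\mu_k\|r^k\|\le C(\|\Delta_k\|+\|\Delta_{k+1}\|)$. Since $\chi+\sigma<1$, (19) gives $\sum_k\|\Delta_k\|=\infty$. The finite length assertion in [11, Theorem 3.7(iii)(b)] therefore fails for $\sigma<\frac12$. It is not used in this paper.

## 5. Conclusion

We have determined the worst-case exponent of the squared proximal residual of SPGE for every $\sigma\in(0,1)$ in the three settings of Table 1. Under Assumptions 1 and 2 and for $\sigma\ge\frac12$, the exact exponent of the objective error is $\max\{1-\sigma,1/(1+3\sigma)\}$. For $\sigma>\frac23$ this exceeds the exponent $1-\sigma$ obtained for SPG in [1].

Each example is slow for every run. Hence no extrapolation rule satisfying (3), including any restart rule that stays in this range, has a better worst-case exponent than $\beta_k\equiv0$. The lower bounds do not cover coefficients tending to $1$. Also, $r^k$ belongs to the smoothed problem, so its fast decay for small $\sigma$ must be weighed against the slow decay of $\mu_k$. We have not determined the optimal logarithmic factors.
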